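# The Positivity of the Neural Tangent Kernel on Infinite Data Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carvalho, Costa, Mourão and Oliveira proved that the Neural Tangent Kernel (NTK) of a network with biases is strictly positive definite on finite data sets, for every non-polynomial activation $\sigma$ and every depth. We determine exactly how far this extends to data distributions on which the NTK has finite trace. The extension is false in general, and the answer depends on the depth. With $L-1$ hidden layers, some distribution produces a zero eigenvalue if and only if $\sigma$ is entire and the $(L-1)$-fold iterate of $r\mapsto\sup_k|\sigma^{(k)}(0)|r^k/\sqrt{k!}$ has a convergent logarithmic integral. For one hidden layer the threshold lies at entire functions of order $2/3$. Positivity can first appear at any prescribed depth, or never appear. We also characterize the distributions for which every non-polynomial activation works.

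## 1. Introduction

The training of very wide neural networks is governed by the Neural Tangent Kernel [12], and the training loss tends to zero when this kernel is strictly positive definite. For finite training sets and networks with biases, Carvalho, Costa, Mourão and Oliveira [2] settled when this happens: the activation must not be a polynomial, and the depth plays no role.

To learn a function on a whole population one needs more. The kernel matrix becomes an integral operator, and a target in its null space is never learned. Since the theorem of [2] holds for every finite number of inputs and places no restriction on their size, one might expect it to hold for this operator too.

We show that it does not, and we find all the exceptions at every depth, with the same regularity hypotheses as in [2]. The exceptions form a strictly decreasing sequence of classes of entire functions, one for each depth. Each additional hidden layer therefore makes the NTK positive for new activations, an effect that positivity on finite data sets cannot detect.

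### 1.1. The kernel and its integral operator

Fix the input dimension $n_0$, the bias intensity $\beta>0$ and the initialization scales $\rho_W,\rho_b>0$. Put $\gamma=\beta\rho_b$, and write $f\sim K$ for a centered Gaussian process with covariance $K$. The infinite width covariance and NTK are given by

$$K^{(1)}(x,y)=\frac{\rho_W^2}{n_0}x^\intercal y+\gamma^2,\qquad K^{(\ell+1)}(x,y)=\rho_W^2\,\mathbb E[\sigma(f(x))\sigma(f(y))]+\gamma^2,$$

$$\Theta^{(1)}(x,y)=\frac{x^\intercal y}{n_0}+\beta^2,$$

$$\Theta^{(\ell+1)}(x,y)=\rho_W^2\,\Theta^{(\ell)}(x,y)\,\mathbb E[\dot\sigma(f(x))\dot\sigma(f(y))]+\mathbb E[\sigma(f(x))\sigma(f(y))]+\beta^2,\tag{1.1}$$

where $f\sim K^{(\ell)}$. The kernel $\Theta^{(L)}$ corresponds to $L-1$ hidden layers. The values of the positive constants will not matter.

Let $g$ be a standard Gaussian variable and set $A_\psi(s)=(\mathbb E\,\psi(sg)^2)^{1/2}$. Throughout, $\sigma$ is continuous and almost everywhere differentiable, and $A_\sigma(s),A_{\dot\sigma}(s)<\infty$ for all $s>0$. The last condition says only that the kernels are finite. They are then continuous, as one sees by approximating $\sigma$ and $\dot\sigma$ by bounded continuous functions and noting that all variances are at least $\gamma^2$.

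The letter $C$ denotes positive constants that may change from line to line. With $s_\ell=s_\ell(x)=K^{(\ell)}(x,x)^{1/2}$ we have

$$s_{\ell+1}\ge\rho_WA_\sigma(s_\ell),\qquad \gamma^2\le s_\ell^2\le C\,\Theta^{(\ell)}(x,x),\qquad \Theta^{(\ell+1)}(x,x)\ge\rho_W^2\,\Theta^{(\ell)}(x,x)A_{\dot\sigma}(s_\ell)^2.\tag{1.2}$$

Let $\mu$ be a Borel probability measure on $\mathbb R^{n_0}$. We say that $\Theta^{(L)}$ has *finite trace* on $\mu$ if $\int\Theta^{(L)}(x,x)\,d\mu<\infty$. In that case

$$(T^{(L)}_\mu u)(y)=\int\Theta^{(L)}(x,y)u(x)\,d\mu(x)$$

is a positive semi-definite trace class operator on $L^2(\mu)$. Under kernel gradient flow for the quadratic population loss, the residual at time $t$ is $e^{-tT_\mu^{(L)}}$ applied to the initial residual. So the loss tends to zero for every square integrable target exactly when $T^{(L)}_\mu$ is injective.

### 1.2. Main results

**Definition 1.** The kernel $\Theta^{(L)}$ is *integrally strictly positive definite* if $T_\mu^{(L)}$ is injective for every $\mu$ on which $\Theta^{(L)}$ has finite trace.

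We call $\sigma$ entire if it is the restriction of an entire function. In that case we set

$$a_k=\frac{|\sigma^{(k)}(0)|}{\sqrt{k!}},\qquad G(r)=\sup_{k\ge0}a_kr^k\in[0,\infty].$$

We write $G^{\circ j}$ for the $j$-fold iterate, with the convention $G(\infty)=\infty$.

**Theorem 1 (The exceptional activations at each depth).** *Let $L\ge2$. The kernel $\Theta^{(L)}$ fails to be integrally strictly positive definite if and only if $\sigma$ is entire and*

$$\int_1^\infty\frac{\log^+G^{\circ(L-1)}(r)}{r^2}\,dr<\infty.\tag{1.3}$$

*In that case it already fails for a distribution supported on the integer points of a coordinate axis.*

**Remark 1.** The proof shows that a non-polynomial exceptional activation grows faster than every polynomial. Hence ReLU, tanh, GELU and all other non-polynomial activations of polynomial growth give an injective operator, at every depth $L\geq 2$ and for every distribution with finite trace.

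If $\sigma$ is entire of order $\rho<2$, the coefficient formula for the order shows that $G$ has order $2\rho/(2-\rho)$. So activations of order greater than $2/3$ are never exceptional. Those of order $0<\rho<2/3$, such as $\cos\sqrt t$, are exceptional for $L=2$ only, because $G\circ G$ then has infinite order.

For non-polynomial $\sigma$ we have $G(r)\ge r$ for large $r$, so positivity persists once it appears. It can appear at any depth.

**Theorem 2 (Every critical depth occurs).** *For every $L_0\in\{2,3,\dots\}\cup\{\infty\}$ there is an entire non-polynomial activation for which $\Theta^{(L)}$ is integrally strictly positive definite exactly when $L>L_0$.*

One can also fix the data and ask whether the theorem of [2] holds as it stands.

**Theorem 3 (The exceptional distributions).** *Let $\mu$ be a Borel probability measure on $\mathbb R^{n_0}$.*

*(a) Suppose that $\mu$ has an infinite absolute moment, or that the polynomials are dense in $L^2(\mu)$. Then $T_\mu^{(L)}$ is injective for every non-polynomial $\sigma$ and every $L\ge2$ for which the trace is finite.*

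*(b) Suppose that all moments of $\mu$ are finite. Then there is an entire non-polynomial $\sigma$ such that, for every $L\ge2$, the trace is finite and the null space of $T^{(L)}_\mu$ is the orthogonal complement of the polynomials.*

**Remark 2.** Part (a) covers finite data sets, Gaussian tails, exponential tails and power law tails. By part (b), its conclusion fails for every distribution it does not cover. The failures thus occur for intermediate tails, such as the lognormal.

### 1.3. Related work

Positivity on finite sets was proved by Jacot, Gabriel and Hongler [12] for Lipschitz activations on the sphere, by Du et al. [6] for analytic activations and non-parallel inputs, and in general in [2]. For the reproducing kernel Hilbert space of the NTK on the sphere, see Chen and Xu [3] and Holzmüller and Schölpple [9]. Integral strict positivity of bounded kernels is closely related to universality [17]. Franceschi et al. [7] discuss why such properties of the NTK matter for generative models.

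The closest results on unbounded domains concern approximation with one hidden layer. Hornik [10] treated bounded activations and arbitrary finite measures, while Leshno et al. [14] treated non-polynomial activations and compactly supported measures. Cuchiero, Schmocker and Teichmann [4] worked in weighted spaces, and Neufeld and Schmocker [15] covered non-polynomial activations of polynomial growth on non-compact domains. By duality, these results give injectivity for $L=2$ and such activations, under matching moment conditions. We know of no earlier characterization for the NTK on unbounded data.

Several of our tools are classical. The function used in Section 2 is due to Stieltjes [18]. Passing from difference quotients to Cauchy transforms is a standard device in Bernstein's weighted approximation problem [13, Chapter VI]. The product in Lemma 4 is Ingham's [11], and the choice of index in Proposition 3 is in the spirit of Wiman–Valiron theory [8].

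### 1.4. Paper overview

Section 2 gives an explicit counterexample with one hidden layer. Section 3 contains the function theory, including a lower bound for $A_\sigma$ that is precise enough to be iterated through the layers. Section 4 proves the three theorems.

## 2. Infinite data sets I: an explicit counterexample

Take $n_0=1$ and $L=2$. Let $\mu$ be the law of $e^g$, and set

$$\sigma(t)=\sum_{k\ge0}e^{-e^k}t^k,\qquad u(x)=\sin(2\pi\log x).\tag{2.1}$$

For every integer $k\ge0$,

$$\int x^k\,d\mu=e^{k^2/2},\qquad\int x^ku\,d\mu=\operatorname{Im}e^{(k+2\pi i)^2/2}=0.$$

Here $f(x)=wx+b$ with $w,b$ Gaussian. By (1.1), $\Theta^{(2)}$ is a positive combination of the kernels $\mathbb E[\phi(x)\phi(y)]$, where $\phi$ is one of

$$1,\qquad\sigma(wx+b),\qquad\dot\sigma(wx+b),\qquad x\,\dot\sigma(wx+b).$$

The norms of $(wx+b)^k$ and $x(wx+b)^k$ in $L^2(\mu\otimes\mathbb P)$ are at most $Ce^{Ck^2}$. So each $\phi$ is a sum of polynomials in $x$ that converges in this space. The trace is therefore finite, and $\int\phi\,u\,d\mu=0$ almost surely. Hence $T_\mu^{(2)}u=0$.

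Kernel gradient flow makes no progress on the bounded target $u$, although by [2] it fits every finite sample of it. In Section 4.3 we show that this example works at all depths.

## 3. Three estimates for entire functions

Write $F^*(t)=\max_{[-t,t]}|F|$ and, for entire $F$, $M_F(t)=\max_{|z|\le t}|F(z)|$. Call $\Omega\ge0$ *Poisson integrable* if $\int_{\mathbb R}\Omega(x)(1+x^2)^{-1}dx<\infty$. A holomorphic function on a half-plane is of *bounded type* if it is a quotient of two bounded holomorphic functions. We use the following classical facts.

- **(F1)** Holomorphic functions with non-negative imaginary part are of bounded type. If $F\not\equiv0$ is of bounded type in the upper half-plane, its *mean type* $\limsup_{y\to\infty}y^{-1}\log|F(iy)|$ is finite, and mean types add under products. If $F$ is also bounded and continuous up to $\mathbb R$, then $|\log|F||$ is Poisson integrable [5, Chapter 1].
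- **(F2)** (Krein) An entire function of bounded type in both half-planes is of exponential type, and its type is the larger of its two mean types [16, Chapter 6].
- **(F3)** If $F$ is entire of exponential type at most $\tau$ and $\log^+|F|$ is Poisson integrable, then for non-real $z$ [13, Chapter III],
$$\log|F(z)|\le\tau|\operatorname{Im}z|+\frac{|\operatorname{Im}z|}\pi\int\frac{\log^+|F(y)|}{|y-z|^2}\,dy.$$
- **(F4)** An entire function of exponential type zero that is polynomially bounded on a line is a polynomial [1, Chapter 6].
- **(F5)** (Denjoy–Carleman) Let $\phi\not\equiv0$ be smooth on $\mathbb R$, with $\phi^{(n)}(0)=0$ for all $n\ge0$. If $|\phi^{(n)}|\le m_n^n$ for $n\ge1$, where $m_n>0$ is non-decreasing, then $\sum1/m_n<\infty$ [13, Chapter IV].

When $\tau=0$, splitting the integral in (F3) at $|y|=t$ gives

$$\log M_F(r)\le\log^+F^*(t)+3r\int_t^\infty\frac{\log^+F^*(y)}{y^2}\,dy\qquad(0<2r\le t).\tag{3.1}$$

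The finite differences used in [2] eliminate the data points one at a time, which is not possible for infinitely many points. We use instead the identity

$$\frac{F(y+c)-F(x+c)}{y-x}=\int_0^1F'\big(\lambda y+(1-\lambda)x+c\big)\,d\lambda.\tag{3.2}$$

When $F'=\sigma$, it expresses a difference quotient of $F$ as an average of neurons. Below, $\mathcal C_\psi(z)=\int\psi(y)(y-z)^{-1}dy$ denotes the Cauchy transform.

**Proposition 1.** *Let $h\not\equiv0$ be real, smooth and integrable on $\mathbb R$. There are $\tau\ge0$ and a Poisson integrable $\Omega$, depending only on $h$, with the following property. Let $F\in C^1(\mathbb R)$ be real and satisfy*

$$\int\frac{F(y+c)-F(x+c)}{y-x}\,h(y)\,dy=0\qquad\text{for all }x,c\in\mathbb Q,\tag{3.3}$$

*the integrals converging absolutely. Then $F$ is entire of exponential type at most $\tau$, we have $F\,\mathcal C_h=\mathcal C_{Fh}$ off the real line, and*

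$$|F(x)|\le e^{\Omega(x)}\|F\|\quad(x\in\mathbb R),\qquad\text{where }\ \|F\|=\int\frac{|F(y)h(y)|}{1+|y|}\,dy.$$

*Proof.* Put $F_c=F(\cdot+c)$ for rational $c$. Absolute convergence gives $\|F_c\|<\infty$, so (3.3) extends to all real $x$ by dominated convergence. Since $h$ and $F_ch$ are $C^1$, their Cauchy transforms extend continuously to $\mathbb R$ from each side. By the Plemelj formulas, (3.3) says that

$$\mathcal C_{F_ch}(x\pm i0)=F_c(x)\,\mathcal C_h(x\pm i0).$$

Choose $x_0$ with $h(x_0)\ne0$. As $\operatorname{Im}\mathcal C_h(x_0\pm i0)=\pm\pi h(x_0)$, there is a disc $\Delta$ centered at $x_0$ such that $\mathcal C_h$ is bounded away from zero on $\Delta\setminus\mathbb R$. The quotient $\mathcal C_{F_ch}/\mathcal C_h$ extends continuously to $\Delta$, with values $F_c$ on the real diameter. By Morera's theorem it is holomorphic in $\Delta$.

The rational translates of $\Delta$ cover a horizontal strip, so $F$ extends holomorphically to that strip. The formula $F=\mathcal C_{Fh}/\mathcal C_h$ continues it meromorphically to the plane. By the identity theorem, $F(z+c)=\mathcal C_{F_ch}(z)/\mathcal C_h(z)$ for every rational $c$. A pole $p$ of $F$ would thus force $\mathcal C_h(p-c)=0$ for all rational $c$, which is impossible. So $F$ is entire.

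If $\|F\|=0$, then $F=0$. Otherwise normalize $\|F\|=1$. Splitting $h$ and $Fh$ into positive and negative parts, we see from (F1) that $\mathcal C_h$ and $\mathcal C_{Fh}$, and hence $F$, are of bounded type in both half-planes. Both transforms are bounded on $i[1,\infty)$, so their mean types are non-positive. Let $-\tau$ be the mean type of $\mathcal C_h$. By (F1), (F2) and the symmetry $F(\bar z)=\overline{F(z)}$, the exponential type of $F$ is at most $\tau$.

Finally, $1+|y|\le(2+|t|)\,|y-t-i|$ for real $y$ and $t$. Hence

$$\log^+|F(t+i)|\le\omega(t):=\log^+\frac{2+|t|}{|\mathcal C_h(t+i)|},$$

and $\omega$ is Poisson integrable by (F1). Applying (F3) to $F(\cdot+i)$ at the point $x-i$ gives the claimed bound with

$$\Omega(x)=\tau+\frac1\pi\int\frac{\omega(t)}{1+(t-x)^2}\,dt.$$

This function is Poisson integrable by Fubini's theorem. ∎

The next result shows where the exponent $2/3$ comes from.

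**Proposition 2.** *Let $\sigma\in C^1(\mathbb R)$, and let $\eta\neq0$ be a finite signed measure on $\mathbb R$. Suppose that for all $w\ge0$ and all $\theta_1,\theta_2\in\mathbb R$,*

$$\int\sigma^*\big(w(1+|y|)\big)\,d|\eta|(y)\le Ce^{Cw^2},\qquad\int\sigma(\theta_1y+\theta_2)\,d\eta(y)=0.\tag{3.4}$$

*Then $\sigma$ is entire and $a_k^{1/k}=O(1/k)$. If moreover $\sigma$ is not a polynomial and $|\eta|$ has finite moments, then all moments of $\eta$ vanish.*

*Proof.* Let $h=\eta*\varphi$, where $\varphi$ is a smooth probability density supported in $[-1,1]$. The Fourier transform of $\varphi$ has isolated zeros, so $h\not\equiv0$. Moreover (3.4) holds for $h(y)\,dy$, with a larger $C$.

Fix a real $w\ne0$. By (3.2), a primitive of $y\mapsto\sigma(wy)$ satisfies (3.3) for all real $x$ and $c$. The first condition in (3.4) allows differentiation in $c$ under the integral, so $y\mapsto\sigma(wy)$ itself satisfies (3.3). By Proposition 1 it has exponential type at most $\tau$. As $w$ is arbitrary, $\sigma$ has type zero. The same proposition gives

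$$|\sigma(wx)|\le C\exp\big(Cw^2+\Omega(x)\big)\qquad(w,x\in\mathbb R).$$

For $r\ge1$, Poisson integrability provides $x\in[r^{2/3},2r^{2/3}]$ with $\Omega(x)\le Cr^{2/3}$. Letting $w$ range over $|w|\le r^{1/3}$, we obtain $\log^+\sigma^*(r)\le Cr^{2/3}$. Then (3.1) with $t=2r$ gives $\log M_\sigma(r)\le Cr^{2/3}$. Cauchy's inequality at radius $k^{3/2}$ now yields

$$a_k\le\sqrt{k!}\,e^{Ck}k^{-3k/2}\le(e^C/k)^k.$$

Suppose that $|\eta|$ has finite moments and that the first nonzero moment of $\eta$ has index $n$. The same is then true of $h$. Consequently $\mathcal C_h(z)=z^{-n}\int y^nh(y)(y-z)^{-1}dy$, and $|t|^{n+1}|\mathcal C_h(it)|$ has a positive limit as $|t|\to\infty$. Thus $\sigma=\mathcal C_{\sigma h}/\mathcal C_h$ is polynomially bounded on the imaginary axis, and it is a polynomial by (F4). ∎

We also need to bound $A_\sigma$ from below in terms of $G$. The difficulty is that the Taylor series of $\sigma$ may cancel on long real intervals. The following estimate shows that any such delay in growth is repaid by a larger exponent.

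When $\sigma$ is non-polynomial and $G$ is finite, let $k(r)$ be the largest index $k$ with $a_kr^k=G(r)$. The function $u\mapsto\log G(e^u)$ is convex and piecewise linear, with right derivative $k(e^u)$, and $k(r)\to\infty$.

**Proposition 3.** *Let $\sigma$ be entire and non-polynomial, with $a_k^{1/k}=O(1/k)$. For every $r$ with $k(r)\ge10$ there is $\kappa\ge1$ such that*

$$A_\sigma(s)\ge G(r)\Big(\frac sR\Big)^{\kappa k(r)/10}\qquad\text{for all }s\ge R:=e^{330}\kappa^{3/4}r.$$

*In particular, $A_\sigma(s)/s^n\to\infty$ as $s\to\infty$, for every $n$.*

*Proof.* Put $Y=G(r)$ and $k=k(r)$. For $i\ge1$ let $q_i=(Y/a_i)^{1/i}\in[r,\infty]$, so that $q_k=r$. Since $i^{3/4}/q_i\to0$, some index $j$ maximizes $i^{3/4}/q_i$. Comparison with $i=k$ gives

$$r\le q_j\le(j/k)^{3/4}r.$$

Thus $\kappa:=j/k\ge1$, and in particular $j\geq10$.

Consider $S(z)=\sigma(\sqrt j\,q_jz)/Y=\sum d_iz^i$. We have $|d_0|\le1$ and, for $i\ge1$,

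$$|d_i|=\Big(\frac{q_j}{q_i}\Big)^i\frac{j^{i/2}}{\sqrt{i!}}\le e^{i/2}\Big(\frac ji\Big)^{5i/4}.$$

The equality also shows that $|d_j|\ge1$. Using $\sum_{i\ge1}2^{-i}=1$ and $(Q/i)^i\le e^{Q/e}$ for $Q>0$, we get

$$M_S(t)\le1+\sup_{i\ge1}\,(2\sqrt e\,t)^i(j/i)^{5i/4}\le2\exp(2jt^{4/5}).$$

Let $P(z)=\int_0^zS$. Then $M_P(t)\le\exp(4jt^{4/5})$ for $t\ge1$, while Cauchy's inequality gives $M_P(\varrho)\ge\varrho^{j+1}/(j+1)$ for all $\varrho>0$. Apply (3.1) to $P$ at the radius $t^{1/5}/2$, with $t\ge1$. The last term of (3.1) is at most $30j$, so

$$\log^+P^*(t)\ge(j+1)\log\frac{t^{1/5}}2-\log(j+1)-30j\ge\frac j5\log t-32j.$$

On the other hand, restricting a Gaussian expectation to $|g|\le\sqrt j$ gives

$$P^*(t)\le\int_{-t}^t|S|\le t\sqrt{2\pi/j}\;e^{j/2}\,\mathbb E\big|S(tg/\sqrt j)\big|\le t\,e^j\,\frac{A_\sigma(q_jt)}Y.$$

For $t\ge e^{330}$ the lower bound on $\log^+P^*(t)$ is positive, and the two estimates combine to

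$$\log\frac{A_\sigma(q_jt)}Y\ge\Big(\frac j5-1\Big)\log t-33j\ge\frac j{10}\log\frac t{e^{330}}.$$

Since $e^{330}q_j\le R$ and $j=\kappa k$, this is the stated inequality. The last assertion follows from $k(r)\to\infty$. ∎

## 4. Infinite data sets II: the general case

### 4.1. From a null vector to the integral condition

Throughout this subsection $\sigma$ is non-polynomial and $L\ge2$. Call a finite signed measure $\nu\neq0$ on $\mathbb R^{n_0}$ an *$L$-relation* if

$$\int\Theta^{(L)}(x,x)^{1/2}\,d|\nu|<\infty\qquad\text{and}\qquad\int\sigma(f(x))\,d\nu(x)=0\ \text{ a.s., for }f\sim K^{(L-1)}.\tag{4.1}$$

The second condition is equivalent to $\iint\mathbb E[\sigma(f(x))\sigma(f(y))]\,d\nu\,d\nu=0$, so it does not depend on the realization of $f$.

If the trace is finite and $T_\mu^{(L)}u=0$ with $u\ne0$, then $\nu=u\mu$ is an $L$-relation. Indeed, the first condition follows from the Cauchy–Schwarz inequality. The second holds because the three summands in (1.1) are positive semi-definite kernels.

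Fix an $L$-relation $\nu$ and write

$$K^{(L-1)}(x,y)=\langle v_x,v_y\rangle+\gamma^2.$$

Here $v_x=\rho_Wx/\sqrt{n_0}$ if $L=2$. If $L\ge3$, we take $v_x=\rho_W\sigma(\tilde f(x))\in L^2(\mathbb P)$ with $\tilde f\sim K^{(L-2)}$. The map $x\mapsto v_x$ is continuous, and its values span a separable Hilbert space $H$.

This map is also injective, by induction on $L$. If $v_x\ne v_y$, then $(f(x),f(y))$ is a non-degenerate Gaussian vector because $\gamma>0$, so $\sigma(f(x))\ne\sigma(f(y))$ with positive probability. It follows that the image of $\nu$ in $H$ is nonzero. Since a finite measure on $H$ is determined by its Fourier transform,

$$\int e^{i\langle p,v_x\rangle}\,d\nu(x)\ne0\qquad\text{for some }p\in H.\tag{4.2}$$

Choose an orthonormal basis $(e_j)$ of $H$, and let $P_n$ be the projection onto the span of the $e_j$ with $j\le n$. With independent standard Gaussians $g_0,g_1,\dots$, we realize $f$ as

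$$f(x)=W(v_x)+\gamma g_0,\qquad W(v)=\sum_{j\ge1}g_j\langle v,e_j\rangle.$$

We abbreviate $s=s_{L-1}(x)=(|v_x|^2+\gamma^2)^{1/2}$.

At this stage $\sigma$ need not be absolutely continuous, so $\dot\sigma$ gives no control over it. Our first step therefore uses only $A_\sigma$.

**Lemma 1.** *The activation $\sigma$ is entire.*

*Proof.* Let $\xi\sim\mathcal N(0,\gamma^2/2)$ be independent of $W$. Fix $\lambda\in(0,1]$ and $c\in\mathbb R$, and put

$$X_n(x)=\lambda W(P_nv_x)+W(v_x-P_nv_x)+\lambda\xi+c,\qquad X_\infty(x)=\lambda\big(W(v_x)+\xi\big)+c.$$

The law of $(\lambda\xi+c,\lambda g_1,\dots,\lambda g_n,g_{n+1},\dots)$ is absolutely continuous with respect to that of $(\gamma g_0,g_1,g_2,\dots)$. So (4.1) implies $\int\sigma(X_n)\,d\nu=0$ almost surely, for finite $n$.

For $n\le\infty$, the variable $X_n(x)$ is Gaussian with mean $c$ and variance between $\lambda^2s^2/2$ and $s^2-\gamma^2/2$. Its density is therefore at most $\sqrt2\,\lambda^{-1}e^{c^2/\gamma^2}$ times that of $\mathcal N(0,s^2)$. Hence

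$$\|\sigma(X_n(x))\|_{L^2(\mathbb P)}\le2\lambda^{-1/2}e^{c^2/(2\gamma^2)}A_\sigma(s).\tag{4.3}$$

The right side is $|\nu|$-integrable by (4.1). For each $x$, the sequence $\sigma(X_n(x))$ converges to $\sigma(X_\infty(x))$ in probability and is bounded in $L^2$, so it converges in $L^1$. Dominated convergence in $x$ gives

$$\int\sigma\big(\lambda(W(v_x)+\xi)+c\big)\,d\nu(x)=0\quad\text{a.s.}\tag{4.4}$$

Let $F$ be a primitive of $\sigma$, let $\varphi$ be the density of $\xi$, and define the random smooth integrable function

$$h(y)=\int\varphi\big(y-W(v_x)\big)\,d\nu(x).$$

In (4.4) replace $c$ by $(1-\lambda)y_0+c$, with $y_0$ and $c$ rational. Since $\lambda^{-1/2}$ is integrable, (4.3) allows us to integrate over $\lambda\in(0,1]$ and over $\xi$, with absolute convergence. By (3.2), the pair $(F,h)$ satisfies (3.3) for almost every $W$.

By Proposition 1, it remains to see that $h\not\equiv0$ with positive probability. Otherwise, taking Fourier transforms, $\int e^{iW(v_x)}d\nu=0$ almost surely. Conditioning on $g_1,\dots,g_n$ gives

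$$\int e^{i\langle p,v_x\rangle}e^{-|v_x-P_nv_x|^2/2}\,d\nu(x)=0$$

for almost every $p\in P_nH$, and so for all such $p$ by continuity. Letting $n\to\infty$ contradicts (4.2). ∎

Now that $\sigma$ is smooth, the derivative term of the NTK controls it pointwise.

**Lemma 2.** *For every $p\in H$, the image $\eta_p$ of $\nu$ under $x\mapsto\langle p,v_x\rangle$ satisfies (3.4).*

*Proof.* For $w\ge0$, the Cauchy–Schwarz inequality gives

$$\sigma^*(ws)\le|\sigma(0)|+s\int_{-w}^w|\dot\sigma(st)|\,dt\le|\sigma(0)|+C\sqrt w\,e^{w^2/4}sA_{\dot\sigma}(s).$$

By (1.2), it follows that

$$\sigma^*(ws)\le Ce^{w^2/3}\,\Theta^{(L)}(x,x)^{1/2}.\tag{4.5}$$

Since $1+|\langle p,v_x\rangle|\le(\gamma^{-1}+|p|)s$, the first condition in (3.4) holds.

For the second, condition (4.1) on $g_0,\dots,g_n$. For almost every $(q,c)\in P_nH\times\mathbb R$ we obtain

$$\int\mathbb E\,\sigma\big(\langle q,v_x\rangle+c+|v_x-P_nv_x|\,g\big)\,d\nu(x)=0.$$

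The argument of $\sigma$ has modulus at most $(|q|+|c|/\gamma+|g|)s$, and $\mathbb E\,e^{(a+|g|)^2/3}<\infty$ for every $a$. So (4.5) provides an integrable majorant, uniformly in $n$ and locally uniformly in $(q,c)$. The identity therefore holds for all $(q,c)\in P_nH\times\mathbb R$. Letting $n\to\infty$ and using the density of $\bigcup_n P_nH$, we get $\int\sigma(\langle q,v_x\rangle+c)\,d\nu=0$ for all $q\in H$ and $c\in\mathbb R$. ∎

**Proposition 4.** *If $\nu$ is an $L$-relation, then $\sigma$ is entire with $a_k^{1/k}=O(1/k)$, the diagonal $\Theta^{(L)}(x,x)$ grows faster than every power of $|x|$, and $\nu$ annihilates all polynomials.*

*Proof.* By (4.2) some $\eta_p$ is nonzero. The first claim follows from Lemmas 1 and 2 and Proposition 2.

Proposition 3 and (1.2) now give $s_\ell^n\le C_ns_{\ell+1}$ for all $\ell$ and $n$. As $|x|\le Cs_1$, this proves the second claim. It also shows that each $|\eta_p|$ has finite moments, so Proposition 2 yields

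$$\int\langle p,v_x\rangle^n\,d\nu(x)=0\qquad(p\in H,\ n\ge0).\tag{4.6}$$

For $L=2$ this is the third claim, since powers of linear forms span the polynomials.

For $L\ge3$ it suffices, by induction, to show that $\nu$ is an $(L-1)$-relation. The case $n=1$ of (4.6) says that $\int\sigma(\tilde f(x))\,d\nu=0$. For the integrability condition, note that $\dot\sigma$ also satisfies the hypotheses of Proposition 3. The positive continuous function $A_{\dot\sigma}$ is therefore bounded away from zero on $[\gamma,\infty)$. Then (1.2) gives $\Theta^{(L-1)}(x,x)\le C\,\Theta^{(L)}(x,x)$. ∎

We can now iterate Proposition 3 through the layers. What makes this work is that the exponent $3/4$ is less than $1$.

**Proposition 5.** *If an $L$-relation exists, then (1.3) holds.*

*Proof.* Normalize $|\nu|$ to be a probability measure. The numbers $m_n=(\int|x|^n\,d|\nu|)^{1/n}$, $n\geq1$, are finite, positive and non-decreasing. The Fourier transform of $\nu$ is not identically zero on some line through the origin. By Proposition 4, all its derivatives vanish at the origin. Thus (F5) gives $\sum1/m_n<\infty$. Equivalently, $N(t)=\#\{n\ge1:m_n\le t\}$ satisfies

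$$\int_0^\infty\frac{N(t)}{t^2}\,dt<\infty.\tag{4.7}$$

Choose $r_0\ge1$ such that $G(r)\ge r$ and $k(r)\ge10$ for $r\ge r_0$. Fix $r\ge r_0$, and put $r_\ell=G^{\circ(\ell-1)}(r)$. Apply Proposition 3 at $r_1,\dots,r_{L-1}$, obtaining $\kappa_1,\dots,\kappa_{L-1}$. Set

$$n_\ell=\frac{\kappa_\ell\,k(r_\ell)}{10}\ge1,\qquad D_\ell=e^{330}\max(1,\rho_W^{-1})\,\kappa_\ell^{3/4}\ge1,\qquad y_\ell=\frac{s_\ell(x)}{r_\ell}.$$

By (1.2), we have $y_{\ell+1}\ge(y_\ell/D_\ell)^{n_\ell}$ whenever $y_\ell\ge D_\ell$. Hence, if $y_1\ge tD_1\cdots D_{L-1}$ with $t\ge1$, induction on $\ell$ gives

$$y_\ell\ge t^{\,n_1\cdots n_{\ell-1}}D_\ell\cdots D_{L-1}\qquad(1\le\ell\le L).$$

Write $\kappa=\prod_{\ell<L}\kappa_\ell$, $k_*(r)=\prod_{\ell<L} k(r_\ell)$ and $n_*=\prod_{\ell<L} n_\ell=10^{1-L}\kappa\,k_*(r)$. Since $|x|\le Cs_1(x)$ and $r_L\ge1$, the case $\ell=L$ shows that

$$\Big(\frac{|x|}{C\kappa^{3/4}r}\Big)^n\le1+s_L(x)\qquad\text{for all }x\text{ and all }1\le n\le n_*,$$

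with $C$ independent of $r$. The right side is $|\nu|$-integrable. So there is $C_1$, independent of $r$, with $m_n\le C_1\kappa^{3/4}r$ for $n\le n_*$. Thus $N(C_1\kappa^{3/4}r)\ge n_*/2$.

As $N$ is non-decreasing and $\int_{\kappa^{3/4}}^\infty\lambda^{-7/3}d\lambda=3/(4\kappa)$, we can eliminate $\kappa$:

$$k_*(r)\le\frac C\kappa N(C_1\kappa^{3/4}r)\le C\int_1^\infty N(C_1\lambda r)\,\lambda^{-7/3}\,d\lambda.$$

Together with (4.7), this gives

$$\int_{r_0}^\infty\frac{k_*(r)}{r^2}\,dr\le C\int_1^\infty\lambda^{-4/3}\,d\lambda\int_0^\infty\frac{N(t)}{t^2}\,dt<\infty.$$

By the chain rule, $\log G^{\circ(L-1)}(r)=\log G^{\circ(L-1)}(r_0)+\int_{r_0}^rk_*(t)\,dt/t$. Now (1.3) follows from Fubini's theorem. ∎

### 4.2. From the integral condition to a null vector

Suppose now that $\sigma(t)=\sum c_kt^k$ is entire and that $G$ is finite everywhere, as is the case under (1.3). Put $B(s)=\sum a_ks^k$, so that $B(s)\le2G(2s)$. With $C_0=1+\rho_W+\beta+\gamma$, define

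$$t_1(r)=C_0(1+r),\qquad t_{\ell+1}(r)=C_0\big(1+B(2t_\ell(r))\big).\tag{4.8}$$

For a power series $Q=\sum q_{\alpha\alpha'}x^\alpha y^{\alpha'}$, let $\|Q\|_r=\sum|q_{\alpha\alpha'}|\,r^{|\alpha|+|\alpha'|}$. This norm is submultiplicative.

**Lemma 3.** *The kernels $K^{(\ell)}$ and $\Theta^{(\ell)}$ are everywhere convergent power series, with $\|K^{(\ell)}\|_r,\|\Theta^{(\ell)}\|_r\le t_\ell(r)^2$. If $\sigma$ is non-polynomial, then $t_L(r)\le G^{\circ(L-1)}(16C_0r)$ for large $r$.*

*Proof.* The case $\ell=1$ is clear. Assume the bounds for $\ell$, and write $t=t_\ell(r)$. By Wick's formula, $\mathbb E[f(x)^if(y)^j]$ is a polynomial with non-negative coefficients in $K^{(\ell)}(x,x)$, $K^{(\ell)}(x,y)$ and $K^{(\ell)}(y,y)$. It takes the value $\mathbb E(tg)^{i+j}$ when all three arguments equal $t^2$. Since $\mathbb Eg^{2i}\le2^ii!$, its norm is at most $(\sqrt2\,t)^{i+j}\sqrt{i!\,j!}$.

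For $|x|,|y|\le r$, the same quantity bounds $\mathbb E|f(x)^if(y)^j|$, which justifies expanding $\sigma$ and $\dot\sigma$ term by term. Using $\sqrt k\le2^{k/2}$ for the derivative, we find

$$\big\|\mathbb E[\sigma(f(x))\sigma(f(y))]\big\|_r\le B(2t)^2,\qquad\big\|\mathbb E[\dot\sigma(f(x))\dot\sigma(f(y))]\big\|_r\le t^{-2}B(2t)^2.$$

The recursions of Section 1.1 now give the bounds for $\ell+1$.

If $\sigma$ is non-polynomial, then $G(8t)\ge2^{k(4t)}G(4t)$ and $k(4t)\to\infty$. Hence $8t_{\ell+1}(r)\le G(8t_\ell(r))$ for large $r$. Iterating this inequality proves the last claim. ∎

**Lemma 4.** *Let $p\ge0$ be continuous and non-decreasing on $[0,\infty)$, with $\int_1^\infty p(r)r^{-2}dr<\infty$. There are real numbers $(u_n)_{n\in\mathbb Z}$, with $u_0=1$ and $\sum|u_n|e^{p(|n|)}<\infty$, such that $\sum u_nF(n)=0$ for every entire $F$ of exponential type zero that is $O(e^{p(|x|)})$ on $\mathbb R$.*

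*Proof.* Let $q(r)=p(r)+2\log(1+r)$. For integers $j>q(1)$, define $r_j$ by $q(r_j)=j$. Then $\sum1/r_j\le\int_1^\infty q(r)r^{-2}dr<\infty$. Choose $j_0$ with $e\sum_{j\ge j_0}1/r_j<\pi$, and set

$$\Phi(z)=\prod_{j\ge j_0}\frac{\sin(ez/r_j)}{ez/r_j},\qquad u_n=(-1)^n\Phi(n).$$

The function $\Phi$ is entire of exponential type less than $\pi$. On $\mathbb R$ each factor has modulus at most $1$, and at most $1/e$ when $r_j\le|x|$. So $|\Phi(x)|\le e^{j_0-q(|x|)}$, which gives the summability.

The product $\Phi F$ has type less than $\pi$ and is $O((1+|x|)^{-2})$ on $\mathbb R$. By the Paley–Wiener theorem, its Fourier transform vanishes at the odd multiples of $\pi$. Poisson summation then gives $\sum(-1)^n\Phi(n)F(n)=0$. ∎

**Corollary 1 (Theorem 1).** *The kernel $\Theta^{(L)}$ fails to be integrally strictly positive definite if and only if $\sigma$ is entire and (1.3) holds. It then fails on the integer points of a coordinate axis.*

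*Proof.* Polynomials satisfy (1.3). For non-polynomial $\sigma$, necessity is given by Propositions 4 and 5.

Conversely, assume (1.3) and put $p=2\log t_L$. Then $\int_1^\infty p(r)r^{-2}dr<\infty$. This follows from Lemma 3 for non-polynomial $\sigma$, and directly from (4.8) for polynomials. Since $p$ is non-decreasing, we also have $p(r)=o(r)$.

Let $\mathbf e$ be a coordinate vector. By Lemma 3, for every $y\in\mathbb R^{n_0}$ the function $z\mapsto\Theta^{(L)}(z\mathbf e,y)$ is entire and $O(e^{p(|z|)})$. In particular it has exponential type zero. Take $(u_n)$ from Lemma 4, and let $\mu$ be proportional to $\sum|u_n|\delta_{n\mathbf e}$. The trace is finite because $\Theta^{(L)}(n\mathbf e,n\mathbf e)\le e^{p(|n|)}$. The function $n\mathbf e\mapsto\operatorname{sign}u_n$ is a nonzero element of the null space of $T_\mu^{(L)}$. ∎

### 4.3. Dependence on the depth and on the data

**Corollary 2 (Theorem 2).** *For every $L_0\in\{2,3,\dots\}\cup\{\infty\}$, some entire non-polynomial activation satisfies (1.3) exactly for $L\le L_0$.*

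*Proof.* For $L_0=\infty$ take the activation (2.1). For large $u$,

$$\log G(e^u)\le\sup_k\Big(\frac k2\log k-e^k+ku\Big)\le C+u\log(2u).$$

So for every fixed $j$ and all large $r$,

$$G^{\circ j}(r)\le\exp\big((\log r)^{3/2}\big),\tag{4.9}$$

and (1.3) holds at every depth.

For finite $L_0$ we make $G$ behave like a fractional iterate of the exponential. Define the increasing homeomorphism $\alpha:[1,\infty)\to[0,\infty)$ by $\alpha(r)=\log r$ on $[1,e]$ and by Abel's equation $\alpha(e^r)=\alpha(r)+1$. Then $\alpha'(r)\le1/r$, and $\alpha(r)=3+\alpha(\log\log\log r)$ for large $r$. Consequently

$$\alpha(r')-\alpha(r)\to0\quad\text{if }r,r'\to\infty\text{ with }\log\log\log r'-\log\log\log r\text{ bounded.}\tag{4.10}$$

Choose $\theta$ with $1/L_0<\theta<1/(L_0-1)$, and let $E(r)=\alpha^{-1}(\alpha(r)+\theta)\ge r$. For $k\ge1$ define $R_k\ge1$ by $E(R_k)=e^k$, and set

$$\sigma(t)=\sum_{k\ge1}\frac{(t/R_k)^k}{\sqrt{k!}},\qquad\text{so that}\qquad G(r)=\sup_{k\ge1}\,(r/R_k)^k.$$

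Since $R_k\to\infty$, the function $G$ is finite, and so are the kernels by Lemma 3.

The index $k=\lfloor\log E(r/e)\rfloor$ satisfies $R_k\le r/e$, while terms with $k>\log E(r)$ are less than $1$. Hence, for large $r$,

$$E(r/e)/e\le G(r)\le r^{\log E(r)}\le\exp\big((\log E(r))^2\big).$$

By (4.10), $\alpha(G(r))=\alpha(r)+\theta+o(1)$, and therefore

$$\alpha\big(G^{\circ(L-1)}(r)\big)=\alpha(r)+(L-1)\theta+o(1).$$

Both $\alpha(e^{\sqrt r})$ and $\alpha(e^r)$ equal $\alpha(r)+1+o(1)$. If $L\le L_0$, then $(L-1)\theta<1$, so eventually $G^{\circ(L-1)}(r)\le e^{\sqrt r}$ and (1.3) holds. If $L>L_0$, then $(L-1)\theta>1$, so eventually $G^{\circ(L-1)}(r)\ge e^r$ and (1.3) fails. ∎

*Proof of Theorem 3.* Suppose that $\sigma$ is non-polynomial, the trace is finite, and $T_\mu^{(L)}u=0$ with $u\ne0$. By Proposition 4, $\Theta^{(L)}(x,x)$ grows faster than every polynomial, so all moments of $\mu$ are finite. By the same proposition, $u$ is orthogonal to the polynomials. This proves (a) and one inclusion in (b).

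For the other inclusion it suffices to find a non-polynomial $\sigma$, with $G$ finite, such that

$$\int t_L(|x|)^4\,d\mu<\infty\qquad\text{for all }L.\tag{4.11}$$

Indeed, the trace is then finite by Lemma 3. Moreover, the partial sums of the power series of $\Theta^{(L)}(\cdot,y)$ are dominated by $t_L(|x|)^2+t_L(|y|)^2$, which belongs to $L^2(\mu)$. So $\Theta^{(L)}(\cdot,y)$ lies in the closure of the polynomials, and $T_\mu^{(L)}$ vanishes on their orthogonal complement.

Set $a_0=1$ and choose $a_1,a_2,\dots$ successively. Let $I_{L,k}$ be the integral in (4.11) when $B$ is replaced in (4.8) by $\sum_{i\le k}a_is^i$. It is finite because $\mu$ has finite moments. It depends continuously on $a_k$, and equals $I_{L,k-1}$ when $a_k=0$. We can therefore choose $0<a_k\le1/k!$ such that $I_{L,k}\le I_{L,k-1}+2^{-k}$ for all $L\le k$. By monotone convergence, $\sigma(t)=\sum a_kt^k/\sqrt{k!}$ satisfies (4.11). ∎

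**Remark 3.** By (4.9) and Lemma 3, the activation (2.1) satisfies (4.11) for the lognormal distribution. So $\sin(2\pi\log x)$ lies in the null space of its NTK at every depth.
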